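# Differentiability of Optimal Values for a Class of Generalized Convex Multiobjective Programming Problems: The Sharp Codimension One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a multiobjective program with support functions depends on the right-hand side of its $q\ge 2$ linear equality constraints. We assume that the inequality constraints define a convex set, and that each objective, after any linearization of its support function and addition of the equality constraint term, is quasiconvex for three fixed non-collinear multipliers. On every open convex set where it is finite, each Chebyshev optimal value is then differentiable and locally Lipschitz outside a set of zero $(q-\frac12)$-dimensional Hausdorff measure. This set is null even for the gauge $r^{q-1/2}\log(1/r)$. Neither the exponent $q-\frac12$ nor the power of the logarithm can be improved, even for $C^\infty$ pseudoconvex data, if the infimum need not be attained. The upper bound holds for every real function on an open convex set that has three non-collinear quasiconvex linear perturbations.

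## 1. Introduction and Preliminaries

Kim and Bae [9] obtained optimality conditions and duality theorems for programs with objectives $f_i(x)+s(x|D_i)$, inequality constraints and linear equality constraints $l(x)=0$. Their dual keeps the term $z^Tl$ in its objective. Accordingly, when no inequality constraint is moved into the objective, they impose generalized convexity on the functions
$$f_i(\cdot)+w^T(\cdot)+z^Tl(\cdot),\qquad w\in D_i .$$
Quasiconvexity is not preserved by adding a linear function, so each value of $z$ gives a new condition. The multiplier $z$ is meant to be the price of the equality constraints. We therefore ask: under such conditions, for how many right-hand sides can the optimal value fail to have a derivative?

Two extreme cases are classical. A quasiconvex function on $\mathbb R^n$ is differentiable almost everywhere, by a theorem of Crouzeix [5], but the exceptional set can have dimension $n$. A function all of whose linear perturbations are quasiconvex is convex (see [2]), and then the exceptional set has dimension at most $n-1$, by Anderson and Klee [1]. Between these cases lie the functions that stay quasiconvex under small linear perturbations. They were introduced by Phu and An [12], and characterized by Barron et al. [2] and Bui et al. [4]. We know of no published bound on their nondifferentiability sets beyond Crouzeix's theorem.

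In this paper, we show that for $n\ge2$ the sharp dimension bound for this intermediate class is $n-\frac12$. Three non-collinear perturbations already give this bound, with no continuity assumption, and a ball of perturbations of any finite radius gives nothing better. We also find the exact power of the logarithm that can be added to the gauge. We then apply these results to optimal values and Kuhn-Tucker multipliers.

The exponent $\frac12$ is familiar from Sard-type theorems for $C^2$ maps [6, 3.4.3] and for d.c. curves [11]. Our examples use the condition on square roots of gap lengths that Bates and Norton [3] studied for critical values on the line. For the upper bound we invert the function in one variable. The inverse is separately concave, hence superharmonic; see Hirsch [8] for a recent use of this implication. Our main step is a Harnack inequality for a derivative of the inverse. It takes the place of Glaeser's inequality [7] for smooth nonnegative functions.

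For $b\in\mathbb R^q$, consider the problem
$$\text{(MPE}_b)\qquad\begin{array}{ll}\text{Minimize}&\big(f_1(x)+s(x|D_1),\dots,f_p(x)+s(x|D_p)\big)\\[2pt] \text{subject to}&g(x)\ge0,\quad l(x)=b.\end{array}$$
Here $f_i:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, the map $l:\mathbb R^n\to\mathbb R^q$ is linear, the sets $D_i\subset\mathbb R^n$ are nonempty, compact and convex, and $s(x|D_i)=\max_{w\in D_i}w^Tx$. Differentiability is assumed only where it is stated.

**Definition 1.1.** A real function $\phi$ on a convex set is *quasiconvex* if its sublevel sets are convex. A differentiable $\phi$ is *pseudoconvex* if $\phi(x)<\phi(u)$ implies $\nabla\phi(u)^T(x-u)<0$.

**Remark 1.1.** For differentiable functions, these are the $(F,\alpha,\rho,d)$-notions of [9] with $F(x,u;\xi)=\xi^T(x-u)$, $\alpha=1$ and $\rho=0$. We treat only this case. We also require the property at every point $u$, whereas the duality theorems of [9] require it only at dual feasible points.

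**Definition 1.2.** Let $\Omega\subset\mathbb R^n$ be open and convex, with $n\ge2$. A function $f:\Omega\to\mathbb R$ has *property* (T) if there are non-collinear points $w^1,w^2,w^3\in\mathbb R^n$ such that each $f(\cdot)+(w^k)^T(\cdot)$ is quasiconvex on $\Omega$.

**Definition 1.3.** For $f:\Omega\to\mathbb R$, let $Z(f)$ be the set of points where $f$ is not Fréchet differentiable. Let $\Sigma(f)$ be the set of points having no neighborhood on which $f$ is Lipschitz. It is closed in $\Omega$.

**Definition 1.4.** For $\sigma\ge0$, let $\mathcal H_\sigma$ be the Hausdorff measure on $\mathbb R^n$ with gauge $r^{n-1/2}(\log(1/r))^\sigma$. On $\mathbb R^q$ the same symbol is used with $q$ in place of $n$.

An $\mathcal H_1$-null set is null for the ordinary Hausdorff measure $\mathcal H^{n-1/2}$. A set of positive $\mathcal H_\sigma$-measure has dimension at least $n-\frac12$. Dimension means Hausdorff dimension, $|A|$ is the Lebesgue measure of a set $A$, and $Q(\xi,\delta)=\xi+(-\delta,\delta)^n$.

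We use two standard facts about measures.

**Theorem 1.1** ([10, Theorems 2.19 and 6.9]). *Let $\mu$ be a finite Borel measure on $\mathbb R^n$.*

(i) *For $t>0$, the set of $\xi$ with $\sup_{\delta>0}\delta^{-n}\mu(Q(\xi,\delta))>t$ has Lebesgue measure at most $C_n\,\mu(\mathbb R^n)/t$.*

(ii) *For $a>0$, the set of $\xi$ with $\limsup_{\delta\to0}\delta^{-a}\mu(Q(\xi,\delta))=\infty$ is $\mathcal H^a$-null.*

## 2. Differentiability Theorems

In this section, we bound the sets $Z(f)$ and $\Sigma(f)$ under property (T), and we show that the bound is sharp.

A function is *separately concave* if it is concave on every segment of its domain parallel to a coordinate axis. A bounded separately concave function $h$ on an open set is locally Lipschitz, and each $-\partial_j^2h$ is a nonnegative Radon measure.

**Lemma 2.1.** *Let $h$ be bounded and separately concave on an open set $V\subset\mathbb R^n$, and put $\mu=-\Delta h$.*

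(i) *The set $Z(h)$ has dimension at most $n-1$.*

(ii) *Suppose that $h$ is nondecreasing in a direction $\nu$ and that $\overline{Q(\xi,4\delta)}\subset V$. Then*
$$\partial_\nu h(\eta)\le C_0\big(\partial_\nu h(\eta')+\delta^{1-n}\mu(Q(\xi,4\delta))\big)\tag{1}$$
*for all $\eta,\eta'\in Q(\xi,\delta)$ at which $\partial_\nu h$ exists. The constant $C_0\ge1$ depends only on $n$ and $\nu$.*

*Proof.* Fix a cube with $\overline{Q(\xi,4\delta)}\subset V$. Write $Q_t=Q(\xi,t)$ and $\beta=\delta^{1-n}\mu(Q_{4\delta})$. We first find a polynomial $P$, affine in each variable, such that
$$\sup_{Q_{2\delta}}|h-P|\le C\delta\beta,\qquad \operatorname{Lip}(h-P;Q_{2\delta})\le C\beta,\tag{2}$$
where $C$ depends only on $n$.

On a bounded open interval $I$, the $L^2$-orthogonal projection $\Pi$ onto affine functions is bounded in $L^1(I)$ by an absolute constant. A concave function $u$ differs from any of its tangent lines by at most $|I|\,|u''|(I)$. Hence
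$$\int_I|u-\Pi u|\le C|I|^2\,|u''|(I).$$
Let $\Pi_j$ be this projection in the $j$-th variable on $Q_{4\delta}$, and put $P=\Pi_1\cdots\Pi_nh$. We have
$$h-P=\sum_{j=1}^n\Pi_1\cdots\Pi_{j-1}(h-\Pi_jh).$$
By Fubini's theorem, the mean $A$ of $|h-P|$ over $Q_{4\delta}$ is therefore at most $C\delta\beta$.

The function $u=h-P$ is separately concave. For $\eta\in Q_{3\delta}$, Jensen's inequality in each variable shows that $u(\eta)$ is at least the mean of $u$ over $Q(\eta,\delta)$. Thus $u+4^nA\ge0$ on $Q_{3\delta}$. A nonnegative concave function on an interval is at most twice its mean. Applying this in each variable to $u+4^nA$ gives $|u|\le CA$ on $Q_{3\delta}$. Concavity then bounds the slopes of $u$ along coordinate segments of $Q_{2\delta}$ by $CA/\delta$. This proves (2).

(i) Let $0<\gamma<1$, and suppose that $\mu(Q(\xi,\delta))=O(\delta^{n-1+\gamma})$ as $\delta\to0$. For large $k$, let $P_k$ be the polynomial in (2) for $\delta_k=2^{-k}$. Then $P_{k+1}-P_k=O(\delta_k^{1+\gamma})$ on $Q(\xi,\delta_k)$. By equivalence of norms on polynomials of bounded degree, the coefficients of order $j$ of this difference, expanded at $\xi$, are $O(\delta_k^{1+\gamma-j})$.

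For $j\le1$, the coefficients of $P_k$ therefore converge, with error $O(\delta_k^{1+\gamma-j})$. For $j\ge2$, they are themselves $O(\delta_k^{1+\gamma-j})$. So $h$ differs from a fixed affine function by $O(\delta_k^{1+\gamma})$ on $Q(\xi,\delta_k)$, and $h$ is differentiable at $\xi$. Theorem 1.1(ii), applied locally, gives $\mathcal H^{n-1+\gamma}(Z(h))=0$ for every such $\gamma$.

(ii) By (2), we have $|\partial_\nu h-\partial_\nu P|\le C_1\beta$ wherever $\partial_\nu h$ exists in $Q_{2\delta}$. Since $\partial_\nu h\geq0$, the polynomial $\partial_\nu P+C_1\beta$ is nonnegative on $Q_{2\delta}$. It is harmonic, because $P$ is affine in each variable. Harnack's inequality gives
$$\partial_\nu h(\eta)\le\partial_\nu P(\eta)+C_1\beta\le C\big(\partial_\nu P(\eta')+C_1\beta\big)\le C\big(\partial_\nu h(\eta')+2C_1\beta\big).\qquad\blacksquare$$

The next lemma provides the directions in which we shall invert $f$. A Lipschitz hypersurface is the graph of a Lipschitz function in some affine coordinates.

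**Lemma 2.2.** *Let $f$ be quasiconvex on an open convex set $\Omega\subset\mathbb R^n$, and let $a_1,a_2$ be linearly independent vectors. There is a countable union $N$ of Lipschitz hypersurfaces such that, at every $x_0\in\Omega\setminus N$, the function $f$ is continuous and one of the following holds:*

(a) *$f$ is constant near $x_0$;*

(b) *there are $a\in\{a_1,a_2\}$, points $x_\pm\in\Omega$ and numbers $c_-<f(x_0)<c_+$ such that $x_0$ lies in the open segment $(x_-,x_+)$ and*
$$a^T(x_+-x_-)=0,\qquad f\le c_-\ \text{near }x_-,\qquad f\ge c_+\ \text{near }x_+ .$$

*Proof.* Convex sets are Lebesgue measurable, so $f$ is measurable. Let $T$ be the countable set consisting of the rationals, the numbers $c$ with $|\{f=c\}|>0$, and $c_*=\operatorname{ess\,inf}f$ if this is finite. Put
$$N_0=\bigcup_{c\in T}\big(\partial\{f<c\}\cup\partial\{f\le c\}\big).$$
The boundary of a convex set is covered by countably many Lipschitz hypersurfaces, so the same holds for $N_0$. The set $\{f<c_*\}$ has empty interior and is therefore contained in $N_0$.

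For $\epsilon\in\{-1,1\}^2$, let $N_\epsilon$ be the set of $x\in\Omega$ such that
$$\epsilon_ka_k^T(y-x)\le0\quad(k=1,2)\qquad\text{whenever }f(y)\le f(x).$$
The image of $N_\epsilon$ under $x\mapsto(\epsilon_1a_1^Tx,\epsilon_2a_2^Tx)$ is totally ordered in the componentwise order. On such a subset of $\mathbb R^2$, the difference of the coordinates is a $1$-Lipschitz function of their sum. Hence $N_\epsilon$ lies in a Lipschitz hypersurface. Choose $N$ to cover $N_0$ and the four sets $N_\epsilon$.

Let $x_0\in\Omega\setminus N$ and $c_0=f(x_0)$. Since $x_0$ avoids the boundaries of the rational sublevel sets, $f$ is continuous at $x_0$. If $c_0\in T$, then $x_0$ is interior to $\{f\le c_0\}$ and exterior to $\{f<c_0\}$, so (a) holds.

Suppose that $c_0\notin T$. Then $c_0>c_*$. The convex sets $\{f<c_0\}$ and $\{f\le c_0\}$ have positive measure and differ by a null set. They therefore have the same nonempty interior $O$. We have $x_0\notin O$ and $\{f\le c_0\}\subset\overline O$.

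If both hyperplanes $a_k^T(y-x_0)=0$ missed $O$, then $x_0$ would belong to some $N_\epsilon$. So there are $a\in\{a_1,a_2\}$ and $x_-\in O$ with $a^T(x_--x_0)=0$. The point $x_-$ is interior to a simplex with vertices in $O$. Hence $f\le c_-<c_0$ on a ball $B$ about $x_-$, for some $c_-$.

Choose $x_+\in\Omega$ beyond $x_0$ on the line from $x_-$. Suppose that $x_+\in\overline{\{f<c\}}$ for all $c>c_0$. Then each of these convex sets $\{f<c\}$ contains the interior of $\operatorname{conv}(B\cup\{x_+\})$, which is a fixed neighborhood of $x_0$. This gives $x_0\in O$, a contradiction. Thus $f\ge c_+$ near $x_+$ for some $c_+>c_0$. $\blacksquare$

**Theorem 2.1** (Size of the Singular Set). *Let $f:\Omega\to\mathbb R$ have property* (T). *Then:*

(i) *outside a countable union of Lipschitz hypersurfaces, every point of $\Omega$ has a neighborhood $U$ with*
$$\int_U\operatorname{dist}(x,\Sigma(f))^{-1/2}\,dx<\infty;\tag{3}$$

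(ii) *$Z(f)\setminus\Sigma(f)$ has dimension at most $n-1$;*

(iii) *$\mathcal H_1(Z(f)\cup\Sigma(f))=0$.*

*Proof.* Adding a linear function changes neither $Z(f)$ nor $\Sigma(f)$. We may thus assume that $f$, $f+a_1^T(\cdot)$ and $f+a_2^T(\cdot)$ are quasiconvex, with $a_1,a_2$ linearly independent. The set $N$ of Lemma 2.2 has dimension at most $n-1$. By the Lindelöf property, it suffices to prove the three assertions near each $x_0\notin N$. They are trivial in case (a), so assume (b).

*Step 1: the inverse function.* Choose affine coordinates $x=(x',t)\in\mathbb R^{n-1}\times\mathbb R$ in which $x_0=0$, $x_\pm=(0,t_\pm)$ with $t_-<0<t_+$, and $a^Tx$ is the coordinate $x_1$ up to a constant. Take an open ball $U'$ about $0\in\mathbb R^{n-1}$ such that $U'\times[t_-,t_+]\subset\Omega$ and
$$f(x',t_-)\le c_-,\qquad f(x',t_+)\ge c_+\qquad(x'\in U').$$
On $V=U'\times(c_-,c_+)$, define
$$h(x',c)=\sup\{t\in[t_-,t_+]:f(x',t)\le c\}.$$
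This function is bounded and nondecreasing in $c$. By quasiconvexity, for $t\in[t_-,t_+]$,
$$t<h(x',c)\ \Rightarrow\ f(x',t)\le c,\qquad t>h(x',c)\ \Rightarrow\ f(x',t)>c.\tag{4}$$

Let $\epsilon\in\{0,1\}$, and let $(x',c),(\tilde x',\tilde c)\in V$ satisfy $c+\epsilon x_1=\tilde c+\epsilon\tilde x_1$. Suppose that $f(x',t)\le c$ and $f(\tilde x',\tilde t)\le\tilde c$. Since $f+\epsilon x_1$ is quasiconvex, the value of $f$ at a convex combination of these two points is at most the same combination of $c$ and $\tilde c$. Taking suprema over $t$ and $\tilde t$ shows that $h$ is concave on each hyperplane $c+\epsilon x_1=\text{const}$.

Consequently, $h$ is separately concave in the coordinates
$$(x_1+c,\ x_2,\dots,x_{n-1},\ c).$$
We take the cubes $Q$ and the measure $\mu$ of Lemma 2.1 in these coordinates. The derivative $\partial_ch$ at fixed $x'$ is the derivative in the direction $\nu=(1,0,\dots,0,1)$.

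In particular, $h$ is locally Lipschitz. If $x=(x',t)\in U'\times[t_-,t_+]$ and $f(x)\in(c_-,c_+)$, then
$$h(x',f(x))=t.\tag{5}$$
Indeed, $h(x',f(x))\ge t$ by definition, while (4) gives $h(x',c)\le t$ for $c<f(x)$.

Choose concentric open balls $V_0\Subset V_1\Subset V$ about $(0,f(0))$. Choose $\delta_0>0$ with $\overline{Q(\xi,4\delta_0)}\subset V_1$ for all $\xi\in V_0$, and let $L\ge1$ be a Lipschitz constant of $h$ on $V_1$ in the variables $(x',c)$. Since $f$ is continuous at $0$, there is an open neighborhood $U\subset U'\times(t_-,t_+)$ of $0$ such that $(x',f(x))\in V_0$ for all $x\in U$. Put
$$M(\xi)=1+\sup_{0<\delta\le\delta_0}\delta^{-n}\mu(Q(\xi,4\delta)),\qquad\xi\in V_0 .$$
The set $V_0$ is bounded, so Theorem 1.1(i) implies
$$\int_{V_0}M^{1/2}<\infty.\tag{6}$$

*Step 2: a lower bound for the distance to $\Sigma(f)$.* Let $x=(x',t)\in U$ and $\xi=(x',f(x))$. Suppose that $M(\xi)<\infty$ and that $\gamma=\partial_ch(\xi)$ exists and is positive. We claim that
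$$\operatorname{dist}(x,\Sigma(f))\ge\kappa_0\,\frac{\gamma^2}{M(\xi)},\tag{7}$$
where $\kappa_0>0$ does not depend on $x$.

Put
$$\kappa_1=\min\Big\{\frac{\delta_0}{L},\frac1{2C_0}\Big\},\qquad \delta=\frac{\kappa_1\gamma}{M(\xi)},\qquad \gamma'=\frac{\gamma}{2C_0}.$$
Since $\gamma\le L$, we have $\delta\le\delta_0$. By (1),
$$\gamma\le C_0\,\partial_ch(\eta)+C_0\delta M(\xi)\le C_0\,\partial_ch(\eta)+\gamma/2$$
at every $\eta\in Q(\xi,\delta)$ where the derivative exists. Hence $h$ increases in $c$ at rate at least $\gamma'$ throughout $Q(\xi,\delta)$. This cube contains all $(y',c)$ with $|y'-x'|<\delta/2$ and $|c-f(x)|\le\delta/2$.

Let $y=(y',y_n)$ satisfy $|y-x|<\gamma'\delta/(4L)$. Then $|y'-x'|<\delta/2$ and $L|y'-x'|+|y_n-t|<\gamma'\delta/2$. Together with (5), this gives
$$h\big(y',f(x)-\delta/2\big)<y_n<h\big(y',f(x)+\delta/2\big).$$
Thus $y\in U'\times[t_-,t_+]$, and (4) gives $|f(y)-f(x)|\le\delta/2$. So (5) applies to $y$. For two such points $y$ and $\tilde y$, we obtain
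$$\gamma'|f(y)-f(\tilde y)|\le|h(y',f(y))-h(y',f(\tilde y))|\le|y_n-\tilde y_n|+L|y'-\tilde y'|.$$
Therefore $f$ is Lipschitz on the ball of radius $\gamma'\delta/(4L)$ about $x$. This proves (7).

*Step 3: proof of* (i). Let $J(x)=\operatorname{dist}(x,\Sigma(f))^{-1/2}$ on $U$, and let $J=0$ elsewhere. By (5), the map $H(x',c)=(x',h(x',c))$ satisfies $H(V_0)\supset U$. For each fixed $x'$, substitute $t=h(x',c)$, which is a nondecreasing Lipschitz function of $c$. This gives
$$\int_UJ\,dx=\int_{V_0\cap\{\partial_ch>0\}}J(H(\xi))\,\partial_ch(\xi)\,d\xi.$$
If $\partial_ch(x',c)>0$, the monotone function $h(x',\cdot)$ takes the value $h(x',c)$ only once. If also $x=H(x',c)\in U$, then (5) gives $f(x)=c$. By (7), the last integrand is thus at most $\kappa_0^{-1/2}M(\xi)^{1/2}$. Now (3) follows from (6).

*Step 4: proof of* (ii). Let $x=(x',t)\in U\setminus\Sigma(f)$, and suppose that $h$ is differentiable at $\xi=(x',f(x))$. Since $f$ is Lipschitz near $x$, (5) yields
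$$y_n-t=\nabla_{x'}h(\xi)^T(y'-x')+\partial_ch(\xi)\,\big(f(y)-f(x)\big)+o(|y-x|).$$
Taking $y'=x'$ shows that $\partial_ch(\xi)\ne0$. Solving for $f(y)-f(x)$ then shows that $f$ is differentiable at $x$. Hence
$$U\cap\big(Z(f)\setminus\Sigma(f)\big)\subset H\big(Z(h)\cap V_0\big).$$
The map $H$ is Lipschitz on $V_0$, so (ii) follows from Lemma 2.1(i).

*Step 5: proof of* (iii). By (ii), it suffices to show that every compact set $A\subset U\cap\Sigma(f)$ is $\mathcal H_1$-null. Let $n_A(r)$ be the largest number of points of $A$ with mutual distances at least $r$. For small $r$, the open balls of radius $r/2$ about these points are disjoint subsets of
$$U_r=\{x\in U:\operatorname{dist}(x,\Sigma(f))<r\}.$$
Since $\int_UJ=\frac12\int_0^\infty|U_r|\,r^{-3/2}\,dr$, the function $n_A(r)\,r^{n-3/2}$ is integrable near $0$.

The balls of radius $r$ about the same points cover $A$. If $\mathcal H_1(A)>0$, there is therefore $\kappa_2>0$ such that
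$$n_A(r)\,r^{n-3/2}\ge\frac{\kappa_2}{r\log(1/r)}$$
for all small $r$. The right side is not integrable near $0$, which is a contradiction. $\blacksquare$

**Theorem 2.2** (Sharpness). *Let $n\ge2$ and $R>0$. There are a continuous function $v:\mathbb R^n\to\mathbb R$ and a compact set $\Gamma\subset Z(v)\cap\Sigma(v)$ such that $v(\cdot)+w^T(\cdot)$ is quasiconvex for all $|w|\le R$, and*
$$\mathcal H_\sigma(\Gamma)=\infty\qquad\text{for every }\sigma>1 .$$
*In particular, $Z(v)$ and $\Sigma(v)$ have dimension exactly $n-\frac12$.*

*Proof.* For $k\ge0$, put
$$\varepsilon_k=\frac1{(k+1)\log^2(k+e)},\qquad r_k=4^{-k}\varepsilon_k^2 .$$
Then $r_0=1$ and $r_{k+1}<r_k/4$. Starting from $[1,2]$, replace each interval of length $r_k$ by its two closed end subintervals of length $r_{k+1}$. The resulting Cantor set $E$ is Lebesgue null. Let $\Gamma=\{x:|x|^2\in E\}$.

Consider the probability measure on $E$ that gives mass $2^{-k}$ to each interval of generation $k$. An interval of length $r\in[r_{k+1},r_k)$ meets at most one of them. Its mass is thus at most
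$$2^{-k}=2r_{k+1}^{1/2}/\varepsilon_{k+1}\le2r^{1/2}/\varepsilon_{k+1}.$$
Since $k\le\log(1/r)$, this is $O\big(r^{1/2}(\log(1/r))^\sigma\big)$ for every $\sigma>1$.

The product with surface measure on the sphere gives a nonzero measure on $\Gamma$, for which sets of small diameter $r$ have mass $O\big(r^{n-1/2}(\log(1/r))^\sigma\big)$. Hence $\mathcal H_\sigma(\Gamma)>0$ for every $\sigma>1$. Comparing $\sigma$ with a smaller exponent greater than $1$ gives $\mathcal H_\sigma(\Gamma)=\infty$.

The integral of $\operatorname{dist}(\cdot,E)^{-1/2}$ over a gap of length $\ell$ is $2\sqrt{2\ell}$. The sum over all bounded gaps is at most $2\sqrt2\sum_k2^kr_k^{1/2}=2\sqrt2\sum_k\varepsilon_k$, which is finite. Put $\kappa=\min\{1/3,R^{-2}\}$ and
$$\varphi(t)=(2\kappa)^{-1/2}\int_0^t\operatorname{dist}(\tau,E)^{-1/2}\,d\tau .$$
Then $\varphi$ is an increasing homeomorphism of $\mathbb R$, with derivative $+\infty$ at each point of $E$. Its inverse $\chi$ satisfies
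$$\chi'(c)=\big(2\kappa\operatorname{dist}(\chi(c),E)\big)^{1/2}\qquad(c\in\mathbb R).$$
Thus $\chi'$ is continuous and vanishes on $\varphi(E)$. On each complementary interval, $\chi''=\pm\kappa$ except at one point at most. Hence $\chi'$ is $\kappa$-Lipschitz.

Define $v(x)=\varphi(|x|^2)$. Its radial derivative is $+\infty$ on $\Gamma$, so $\Gamma\subset Z(v)\cap\Sigma(v)$. Moreover,
$$\{x:v(x)+w^Tx\le c\}=\{x:|x|^2-\chi(c-w^Tx)\le0\}.$$
The function on the right is convex whenever $\kappa|w|^2\le2$, and in particular when $|w|\le R$. The assertion about dimension now follows from Theorem 2.1. $\blacksquare$

## 3. Sensitivity Theorems

In this section, we return to $(\mathrm{MPE}_b)$, with $q\ge2$. Put $G=\{x:g(x)\ge0\}$. Fix a reference point $\zeta\in\mathbb R^p$, and define the Chebyshev objective and optimal value by
$$\Phi_\zeta(x)=\max_{1\le i\le p}\big(f_i(x)+s(x|D_i)-\zeta_i\big),\qquad v_\zeta(b)=\inf\{\Phi_\zeta(x):x\in G,\ l(x)=b\}.$$
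A feasible point is weakly efficient for $(\mathrm{MPE}_b)$ exactly when it attains $v_\zeta(b)$ for some $\zeta$; one may take $\zeta$ to be its objective vector.

We use the following hypothesis.

**(H)** The set $G$ is convex, and there are non-collinear points $z^1,z^2,z^3\in\mathbb R^q$ such that
$$f_i(\cdot)+w^T(\cdot)+(z^k)^Tl(\cdot)$$
is quasiconvex on $G$ for all $i=1,\dots,p$, all $w\in D_i$ and $k=1,2,3$.

**Theorem 3.1** (Differentiability of the Optimal Value). *Assume* (H), *and let $v_\zeta$ be finite on an open convex set $\Omega\subset\mathbb R^q$. There is a set $S_\zeta\subset\Omega$ with $\mathcal H_1(S_\zeta)=0$ such that, for every $b\in\Omega\setminus S_\zeta$:*

(i) *$v_\zeta$ is differentiable at $b$ and Lipschitz near $b$;*

(ii) *there are $K,\varepsilon>0$ for which the exact penalty inequality*
$$\Phi_\zeta(x)+K|l(x)-b|\ge v_\zeta(b)\tag{8}$$
*holds for all $x\in G$ with $|l(x)-b|<\varepsilon$.*

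*Proof.* The function $\Phi_\zeta+(z^k)^Tl$ is a supremum of quasiconvex functions on $G$, so it is quasiconvex. For every $c$,
$$\{b:v_\zeta(b)+(z^k)^Tb<c\}=l\big(\{x\in G:\Phi_\zeta(x)+(z^k)^Tl(x)<c\}\big),$$
and the set on the right is convex. Hence $v_\zeta$ has property (T) on $\Omega$. Theorem 2.1 gives (i), with $S_\zeta=Z(v_\zeta)\cup\Sigma(v_\zeta)$. Since $\Phi_\zeta(x)\ge v_\zeta(l(x))$ on $G$, the Lipschitz property gives (ii). $\blacksquare$

The next theorem identifies the derivative with a Kuhn-Tucker multiplier. No generalized convexity is assumed for the multiplier $z$ that occurs in it.

**Theorem 3.2** (Multipliers as Prices). *Under the assumptions of Theorem 3.1, let the $f_i$ and $g$ be differentiable. Let $b\in\Omega\setminus S_\zeta$, and let $\bar x$ attain $v_\zeta(b)$. Suppose that*
$$\sum_{i=1}^p\lambda_i\big(\nabla f_i(\bar x)+w_i\big)-\sum_{j=1}^my_j\nabla g_j(\bar x)+\sum_{k=1}^qz_k\nabla l_k(\bar x)=0,\tag{9}$$
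$$w_i\in D_i,\quad w_i^T\bar x=s(\bar x|D_i),\quad y\ge0,\quad y^Tg(\bar x)=0,\quad\lambda\ge0,\quad\sum_i\lambda_i=1,$$
*and that $\lambda_i>0$ only for indices attaining the maximum in $\Phi_\zeta(\bar x)$. Then $z=-\nabla v_\zeta(b)$.*

*Proof.* Fix $k\in\{1,2,3\}$, and let $b'$ satisfy
$$v_\zeta(b')+(z^k)^Tb'<v_\zeta(b)+(z^k)^Tb .$$
There is $x\in G$ with $l(x)=b'$ and $\Phi_\zeta(x)+(z^k)^Tb'<\Phi_\zeta(\bar x)+(z^k)^Tb$. If $\lambda_i>0$, it follows that
$$f_i(x)+w_i^Tx+(z^k)^Tl(x)<f_i(\bar x)+w_i^T\bar x+(z^k)^Tl(\bar x).$$
By quasiconvexity,
$$\big(\nabla f_i(\bar x)+w_i\big)^T(x-\bar x)+(z^k)^T(b'-b)\le0.\tag{10}$$
If $y_j>0$, then $g_j(\bar x)=0$ and $g_j\ge0$ on the segment $[\bar x,x]$, so $\nabla g_j(\bar x)^T(x-\bar x)\ge0$. Multiplying (10) by $\lambda_i$, summing and using (9), we obtain
$$(z^k-z)^T(b'-b)\le0.\tag{11}$$

Put $\pi^k=\nabla v_\zeta(b)+z^k$. If $(\pi^k)^T\eta<0$, then (11) applies to $b'=b+t\eta$ for small $t>0$. Hence $z^k-z=t_k\pi^k$ for some $t_k\ge0$, provided that $\pi^k\ne0$.

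The points $\pi^k$ are not collinear, so two of them, say $\pi^1$ and $\pi^2$, are linearly independent. From
$$\pi^1-\pi^2=z^1-z^2=t_1\pi^1-t_2\pi^2$$
we get $t_1=1$. Therefore $z=z^1-\pi^1=-\nabla v_\zeta(b)$. $\blacksquare$

**Theorem 3.3** (Sharpness for Smooth Data). *Let $q\ge2$, $p,m\ge1$ and $R>0$. There is a family $(\mathrm{MPE}_b)$ with $n=q+1$, $G=\mathbb R^n$, $D_i=\{0\}$ and $C^\infty$ data, such that each $f_i+z^Tl$ is pseudoconvex on $\mathbb R^n$ for all $|z|\le R$, and the following holds.*

*Every $v_\zeta$ is finite and continuous on $\mathbb R^q$. There is a compact set $\Gamma\subset\mathbb R^q$ with $\mathcal H_\sigma(\Gamma)=\infty$ for all $\sigma>1$ such that, for every $\zeta$ and every $b\in\Gamma$, the function $v_\zeta$ is not differentiable at $b$ and assertion* (ii) *of Theorem 3.1 fails.*

*Proof.* Take $\kappa,\varphi,\chi$ and $\Gamma$ from the proof of Theorem 2.2, in dimension $q$. Put $\theta(t)=1/(1+e^t)$. Then $|\theta'|,|\theta''|\le\theta$ and $\theta^2\le e^{-t}$. Let $\omega$ be an even $C^\infty$ probability density supported in $[-1,1]$, and define
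$$X(c,t)=\int\chi\big(c-\theta(t)\tau\big)\,\omega(\tau)\,d\tau .$$
The function $X$ is $C^\infty$, and $X(\cdot,t)$ maps $\mathbb R$ onto $\mathbb R$. We have $X_c>0$, because $\chi'\ge0$ is continuous and vanishes on no interval.

Since $\omega$ is even and $\chi'$ is $\kappa$-Lipschitz, $\big|\int\chi'(c-\theta\tau)\,\tau\,\omega(\tau)\,d\tau\big|\le\kappa\theta$. Differentiation under the integral therefore gives
$$|X_t|\le\kappa\theta^2,\qquad|X_{cc}|\le\kappa,\qquad|X_{ct}|\le\kappa\theta,\qquad|X_{tt}|\le2\kappa\theta^2.\tag{12}$$

Write $x=(u,t)\in\mathbb R^q\times\mathbb R$, and define $f(u,t)$ by
$$X(f(u,t),t)=|u|^2+e^{-t}.$$
By the implicit function theorem, $f$ is $C^\infty$ and $X_c\,\partial_tf=-e^{-t}-X_t<0$. Take $f_i=f$ and $D_i=\{0\}$ for all $i$, $g_j\equiv1$ for all $j$, and $l(u,t)=u$.

Let $|z|\le R$. The sublevel set $\{f+z^Tl\le c\}$ equals $\{\Psi\le0\}$, where
$$\Psi(u,t)=|u|^2+e^{-t}-X(c-z^Tu,t).$$
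By (12), the second derivative of $\Psi$ in a direction $(\eta,\tau)$ is at least
$$2|\eta|^2+e^{-t}\tau^2-\kappa R^2|\eta|^2-2\kappa R\theta|\eta||\tau|-2\kappa\theta^2\tau^2
\ \ge\ 2(1-\kappa R^2)|\eta|^2+(1-3\kappa)e^{-t}\tau^2\ \ge\ 0 .$$
Hence $\phi=f+z^Tl$ is quasiconvex. Its gradient never vanishes, since $\partial_tf<0$.

If $\phi(\tilde x)<\phi(x)$, then $\phi(\tilde x+\varepsilon\nabla\phi(x))<\phi(x)$ for small $\varepsilon>0$. Quasiconvexity gives
$$\nabla\phi(x)^T(\tilde x-x)\le-\varepsilon|\nabla\phi(x)|^2<0 .$$
Thus $\phi$ is pseudoconvex.

Finally, $\chi(c-\theta)\le X(c,t)\le\chi(c+\theta)$ implies
$$\big|f(u,t)-\varphi(|u|^2+e^{-t})\big|\le\theta(t).$$
Since $f$ decreases in $t$, letting $t\to\infty$ gives $v_\zeta(b)=\varphi(|b|^2)-\min_i\zeta_i$. For $b\in\Gamma$, it follows that
$$\frac{v_\zeta(\tau b)-v_\zeta(b)}{|\tau b-b|}\to-\infty\qquad\text{as }\tau\uparrow1 .$$
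This excludes both differentiability at $b$ and the inequality (8). $\blacksquare$

**Remark 3.1.** The infimum defining $v_\zeta(b)$ is not attained in Theorem 3.3. Some loss of compactness is necessary for smooth data, by case (3) below. For merely continuous data, the bound is sharp with attainment: take $n=q$, $l(x)=x$, $G=\mathbb R^n$, $D_i=\{0\}$, and let each $f_i$ be the function of Theorem 2.2.

## 4. Special Cases

We finish with five cases that show the range of the hypotheses.

**(1) Perturbations from the support function.** Let $D$ be a compact convex set of dimension at least two. Suppose that $f(\cdot)+w^T(\cdot)$ is quasiconvex on $\mathbb R^n$ for every $w\in D$. By Theorem 2.1, the differentiability of $f$ assumed in [9] holds automatically outside an $\mathcal H_1$-null set. By Theorem 2.2, this is sharp for every such $D$.

When $D$ is a ball about the origin, this covers the classes of [2, 12]. For the square root term $(x^TBx)^{1/2}$, with $B$ symmetric and positive semidefinite, we have $D=\{Bw:w^TBw\le1\}$, and the condition on $D$ is $\operatorname{rank}B\ge2$.

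**(2) Collinear perturbations.** No bounded set of collinear perturbations can replace property (T). Let $E_0\subset\mathbb R$ be a dense null set of dimension one, and choose open sets $O_k\supset E_0$ with $|O_k|\le2^{-k}$. For a unit vector $a$ and $R>0$, put
$$\psi(t)=Rt+\int_0^t\sum_{k\ge1}\mathbf 1_{O_k}(\tau)\,d\tau,\qquad f(x)=\psi(a^Tx)-w_0^Tx .$$
For $w\in w_0+[-R,R]a$, the function $f(x)+w^Tx$ is a nondecreasing function of $a^Tx$, and so is quasiconvex. However, $\psi'=+\infty$ on $E_0$. Hence $Z(f)$ has dimension $n$, and $\Sigma(f)=\mathbb R^n$.

**(3) Compact feasible sets.** Assume (H), let $G$ be compact, and let the $f_i$ be locally Lipschitz. Then $v_\zeta$ is locally Lipschitz on $\Omega=\operatorname{int}l(G)$.

To see this, let $b\ne b'$ lie in a ball of radius $\varepsilon$ whose concentric double lies in $\Omega$. Let $x$ be feasible for $b$, and let $x''$ be feasible for $b'+\varepsilon(b'-b)/|b'-b|$. The segment $[x,x'']$ contains a point feasible for $b'$ at distance at most $|b'-b|\operatorname{diam}(G)/\varepsilon$ from $x$. Since $\Phi_\zeta$ is Lipschitz on $G$, the claim follows.

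By Theorem 2.1(ii), the exceptional set $S_\zeta$ then has dimension at most $q-1$, as it does for convex programs.

**(4) Weighted sums.** The duality theorems of [9] have an alternative hypothesis, placed on a weighted sum of the objectives. For fixed $\lambda\ge0$, apply Theorems 3.1 and 3.2 to the single function $\sum_i\lambda_if_i$ and the set $\sum_i\lambda_iD_i$. If (H) holds for this pair, both theorems hold for the optimal value of $\sum_i\lambda_i\big(f_i(x)+s(x|D_i)\big)$.

**(5) All multipliers.** If the quasiconvexity in (H) holds for every $z\in\mathbb R^q$, then every linear perturbation of $v_\zeta$ is quasiconvex. So $v_\zeta$ is convex on $\Omega$, and $S_\zeta$ has dimension at most $q-1$ by [1]. Theorem 3.3 shows that no bounded set of multipliers gives this conclusion.
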